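\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Tail comparisons for mixed Poisson sums]{Distribution-free tail comparisons for mixed Poisson sums with bounded rates, and applications in staffing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heemskerk, Kuhn and Mandjes found numerically that an infinite-server queue with mixed Poisson input can need fewer servers when its service times become more variable. We show that, for every bounded rate distribution, this is an exact law above an explicit safety margin.

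Let the arrival rates $NX_i$ be redrawn independently every $N^{-\alpha}$ time units, with $X_i$ in an interval of length $\beta$, and put $b=\beta N^{1-\alpha}$. Let $Q_F$ and $Q_G$ be the numbers of customers at a resampling epoch under service-time distributions $F$ and $G$, where $G$ exceeds $F$ in convex order. For all $N$ and $\alpha$,
\[\PR(Q_G>s)\leqslant\PR(Q_F>s)\quad\text{for every integer } s\geqslant \E Q_F+2(b+2)^2.\]
With $C$ an absolute constant, the margin drops to $C(1+b)$ when $\E Q_F>C(1+b)^2\log(2+b)$. Without this condition, the inequality holds at all levels above the mean once $C(1+b)$ servers are added. The quadratic order of the first margin and the linear order of this correction are optimal.

As a result, $\alpha=\frac12$ is critical. For $\alpha>\frac12$ and a load of order $N$, the staffing levels are ordered for large $N$, uniformly in $F$, $G$ and all targets $\varepsilon\leqslant\varepsilon_0<\frac12$. For $\alpha\leqslant\frac12$ this uniform statement is false.
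\end{abstract}

\maketitle

\section{Introduction}

Arrival counts measured in service systems often fluctuate more than a Poisson process allows \cite{JK}. A tractable model, analyzed in \cite{HLM}, cuts time into slots of length $\Delta=N^{-\alpha}$, with $\alpha>0$. In slot $i$ customers arrive at Poisson rate $NX_i$, where the $X_i$ are i.i.d.\ copies of a non-negative random variable $X$. Heemskerk, Kuhn and Mandjes \cite{HKM} studied rare events in this model. Two of their quantities are the subject of this paper.

\medskip
1.\ \emph{Number of customers in an infinite-server queue.} Let the service times be i.i.d.\ with distribution function $F=1-\overline F$. The system starts empty and is observed at a multiple $t$ of $\Delta$; we allow $t=\infty$, the steady state at slot boundaries. With the slots numbered backwards, the number of customers present is
\begin{equation}\label{QF}
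Q_F\stackrel{\rm d}{=}\Pois\Big(N^{1-\alpha}\sum_{i=1}^{t/\Delta}\omega_i^FX_i\Big),\qquad \omega_i^F:=\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}\overline F(x)\,\dd x.
\end{equation}
We assume that its mean $M=N\,\E X\int_0^t\overline F(x)\,\dd x$ is finite.

\medskip
2.\ \emph{Staffing level.} For a target $\varepsilon\in(0,1)$, let $s_F(\varepsilon)$ be the smallest integer $s$ with $\PR(Q_F>s)\leqslant\varepsilon$. In the experiments of \cite{HKM}, deterministic service times need the most servers, exponential ones fewer, and Pareto ones the fewest. We call $G$ \emph{more variable} than $F$ if
\begin{equation}\label{order}
\int_0^x\overline G(u)\,\dd u\leqslant\int_0^x\overline F(u)\,\dd u\quad\text{for all }x\geqslant0.
\end{equation}
For equal means this is the convex order, and it ranks the three distributions just mentioned. The question is whether \eqref{order} implies $s_G(\varepsilon)\leqslant s_F(\varepsilon)$.

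\medskip
Existing results do not answer it. That service-time variability lowers the \emph{variance} of the occupancy under bursty input is classical \cite{Wol,Whi}, and \cite{HKM} supports its findings by such a computation. Expectations of increasing convex functions are ordered as well, by \cite{MP}. A tail probability, however, is not of this form, and averaging can raise quantiles; see \cite{CLW} for extreme examples. The exact asymptotics of \cite{HKM} concern a fixed service-time distribution and $\alpha=1$, while those of \cite{HM} concern the number of arrivals.

Our main result, Thm.\ \ref{main}, is a comparison at finite $N$. Suppose that $X$ takes values in an interval of length $\beta$, and put $b:=\beta N^{1-\alpha}$, the range of the conditional mean number of arrivals in one slot. Then \eqref{order} implies
\[\PR(Q_G>s)\leqslant\PR(Q_F>s)\quad\text{for every integer }s\geqslant M+2(b+2)^2.\]
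The margin does not depend on the load, on $F$ and $G$, or on the shape of the distribution of $X$. For $\alpha\geqslant1$ it is a bounded number of servers. We also show that a margin linear in $1+b$ suffices at large loads, and that above the mean the ordering never fails by more than a constant times $1+b$ servers.

The closest earlier inequalities need special distributions. Hoeffding \cite{Hoe} and Gleser \cite{Gle} compared tails of Bernoulli sums beyond a bounded distance from the mean; in that underdispersed case the order is the reverse of ours. Proschan \cite{Pro} compared weighted sums of symmetric log-concave variables. Weighted sums of gamma variables are treated in \cite{BDHP,DP,Yu,Hal}. We assume neither symmetry nor unimodality nor a density, and obtain the necessary regularity from the Poisson layer. The key step is a distribution-free counterpart of Darroch's rule \cite{Dar}, which locates the mode of a Bernoulli sum.

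\medskip
The paper is organized as follows. Section \ref{sec:mono} shows where a mixed Poisson mass function is decreasing, and bounds its tail. Section \ref{sec:comp} turns these results into comparisons of weighted sums. Section \ref{sec:gamma} treats gamma distributed rates, which are unbounded. Section \ref{sec:queue} contains the results for the queue, the example showing their sharpness, and extensions to networks and autoregressive rates.

\section{Monotonicity and tail bounds for mixed Poisson distributions}\label{sec:mono}

Fix $b\geqslant0$ and put $B:=1+b$. Let $\mathcal L(b)$ be the class of finite sums
\[L=y+\sum_iV_i,\]
where $y\geqslant0$ is a constant and the $V_i$ are independent with values in $[0,b]$. Throughout this section $L\in\mathcal L(b)$ has mean $m$ and variance $\sigma^2$, so that $\sigma^2\leqslant bm$. We write $Q=\Pois(L)$ and $p(k)=\PR(Q=k)$, and ignore the trivial case $m=0$. The constants $c$, $C$, $C_1$, $C_2$ and those implied by $O(\cdot)$ are absolute; $c$ and $C$ may change from line to line.

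\subsection{Quadratic margin}

Fix an integer $k\geqslant2(b+2)^2$; in particular $k\geqslant8$. Let $h(x):=x^k\e^{-x}/k!$ for $x>0$, and $h(x):=0$ otherwise. We wish to show that
\[D:=\E\,h'(L)=p(k-1)-p(k)\]
is non-negative. We use a covariance bound of the kind familiar from Stein's method \cite{GR}. Applying it to the \emph{shifted} function $h(\cdot-b)$ ensures that only a lower bound on $h''$ is needed.

We first prove that bound:
\begin{equation}\label{curv}
-h''(v)\leqslant\gamma\,h(x)\quad\text{whenever }|v-x|\leqslant b,\qquad\gamma:=\frac1{k-1}\exp\Big(\frac{2b^2+b}{k-1}\Big).
\end{equation}
For $v>0$ put $\psi:=h'(v)/h(v)=k/v-1$. A direct computation gives
\begin{equation}\label{hpp}
-\frac{h''(v)}{h(v)}=\frac{k-(k-v)^2}{v^2}=\frac1{k-1}\Big(1-\frac{(k-1)^2}{k}\Big(\psi-\frac1{k-1}\Big)^2\Big).
\end{equation}
We may therefore assume that $|v-k|<\sqrt k$. Since
\[b+\sqrt k\leqslant(1+2^{-1/2})\sqrt k-2\leqslant\tfrac18(1+2^{-1/2})^2k<\tfrac25k,\]
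both $v$ and $x$ exceed $3k/5$. Between them $(\log h)''\geqslant-25/(9k)$, so that with $d:=v-x$,
\[h(v)\leqslant h(x)\exp\big(\psi d+25d^2/(18k)\big).\]
Insert this in \eqref{hpp}, use $1-z\leqslant\e^{-z}$, and maximize the exponent over $\psi$. The result is
\[-h''(v)\leqslant\frac{h(x)}{k-1}\exp\Big(\frac d{k-1}+\frac{kd^2}{4(k-1)^2}+\frac{25d^2}{18k}\Big).\]
As $k/(4(k-1))\leqslant\frac27$ and $\frac27+\frac{25}{18}<2$, this proves \eqref{curv}. Integrating \eqref{curv} yields
\begin{equation}\label{slope}
h'(u)\leqslant h'(x)+\gamma\,(x-u)\,h(x-b)\qquad\text{for }x-2b\leqslant u\leqslant x.
\end{equation}

Now put $H:=\E\,h(L-b)$. We estimate $\Cov(L,h(L-b))$ from both sides. If $V'$ is an independent copy of $V\in[0,b]$ and $f$ is continuously differentiable, then
\[\Cov(V,f(V))=\tfrac12\E\big[(V-V')(f(V)-f(V'))\big]\leqslant\Var V\cdot\max_{[0,b]}f'.\]
We apply this to $V_i$, conditionally on $R_i:=L-V_i$. The interval $[R_i-b,R_i]$ is contained in $[L-2b,L]$ whatever the value of $V_i$. Hence, by \eqref{slope},
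\[\Cov(V_i,h(L-b))\leqslant\Var V_i\cdot\E\max_{[R_i-b,R_i]}h'\leqslant\Var V_i\cdot(D+2b\gamma H).\]
Summing over $i$ gives $\Cov(L,h(L-b))\leqslant\sigma^2(D+2b\gamma H)$.

For the lower bound, the inequality $x\geqslant2k-k^2/x$ for $x>0$ shows that $xh(x)\geqslant kh(x)-kh'(x)$ for all real $x$. Taking $x=L-b$ and using \eqref{slope} once more,
\[\Cov(L,h(L-b))\geqslant(k+b-m)H-k\,\E\,h'(L-b)\geqslant(k+b-m)H-k(D+b\gamma H).\]
The two estimates combine into
\begin{equation}\label{key}
(\sigma^2+k)\,D\geqslant\big(k+b-m-b\gamma(2\sigma^2+k)\big)H.
\end{equation}

Suppose finally that $k\geqslant m+2(b+1)^2$, and put $z:=(2b^2+b)/(k-1)$. Then $m/(k-1)\leqslant1-z$, so $\gamma\sigma^2\leqslant b(1-z)\e^z\leqslant b$. Also $z\leqslant1$, so $\gamma k\leqslant8\e/7<4$. The coefficient of $H$ in \eqref{key} is thus at least $k-m-2b^2-3b>0$. We have proved the following.

\begin{proposition}\label{quad}
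If $L\in\mathcal L(b)$, then $p(k)\leqslant p(k-1)$ for every integer
\[k\geqslant\max\{m+2(b+1)^2,\ 2(b+2)^2\}.\]
\end{proposition}

\subsection{Linear margin}\label{sec:lin}

For large $m$ the margin can be reduced by a change of measure, as in \cite{BR}. Let $\Lambda(\vartheta):=\log\E\,\e^{\vartheta Q}$, and for $\vartheta\geqslant0$ let $\PR_\vartheta(Q=j):=\e^{\vartheta j-\Lambda(\vartheta)}p(j)$. Under $\PR_\vartheta$ we have $Q\stackrel{\rm d}{=}\Pois(L_\vartheta)$, where $L_\vartheta\in\mathcal L(\e^\vartheta b)$ is obtained by twisting each $V_i$ with parameter $\e^\vartheta-1$ and multiplying the sum by $\e^\vartheta$. In particular $\Lambda'(\vartheta)\geqslant\e^\vartheta m$. For real $k\in[m,5m]$, the solution of $\Lambda'(\vartheta)=k$ therefore satisfies $1\leqslant\e^\vartheta\leqslant5$. We put
\[v:=\Lambda''(\vartheta)=k+\Var L_\vartheta\in[k,5Bk].\]

After splitting the constant term into small pieces, $Q$ is under $\PR_\vartheta$ a sum of independent variables $\xi=\Pois(V)$ with $0\leqslant V\leqslant\max\{1,5b\}$. By Cauchy--Schwarz, $\E|\Pois(x)-x|^3\leqslant x(1+2x)$. Since $\Var\xi=\E V+\Var V$, it follows that $\E|\xi-\E\xi|^3\leqslant40B\Var\xi$. The same holds for every twist in $[0,\vartheta]$. This bounds the third cumulant, and the Berry--Esseen theorem applies:
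\begin{equation}\label{BE}
|\Lambda'''|\leqslant40B\,\Lambda''\ \text{ on }[0,\vartheta],\qquad\sup_z\big|\PR_\vartheta(Q-k\leqslant z\sqrt v)-\Phi(z)\big|\leqslant\delta:=\frac{40B}{\sqrt v}.
\end{equation}

Now let $k\in[m,5m]$ be an integer, and consider
\[\chi(u):=\E_\vartheta\,\e^{\ii u(Q-k)}=\e^{-\ii uk}\,\E\exp\big((\e^{\ii u}-1)L_\vartheta\big).\]
For $V\in[0,5b]$ and complex $|z|\leqslant c/B$ we have $\log\E\,\e^{z(V-\E V)}=(\frac12z^2+O(B|z|^3))\Var V$. Hence $\log\chi(u)=-\frac12vu^2+O(Bv|u|^3)$ for $|u|\leqslant c/B$. With $c$ small enough, this gives
\[|\chi(u)-\e^{-vu^2/2}|\leqslant CBv|u|^3\e^{-vu^2/4}\qquad(|u|\leqslant c/B).\]
On the rest of $[-\pi,\pi]$ we have $1-\cos u\geqslant a$, where $a$ is a small constant times $B^{-2}$. Using $\e^{-aV}\leqslant1-aV/2$, we find there that $|\chi(u)|\leqslant\E\,\e^{-aL_\vartheta}\leqslant\e^{-ak/2}$. Fourier inversion now yields
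\begin{align*}
\PR_\vartheta(Q=k)&=(2\pi v)^{-1/2}+O\big(Bv^{-1}+\e^{-ck/B^2}\big),\\
\PR_\vartheta(Q=k)-\PR_\vartheta(Q=k-1)&=\frac1{2\pi}\int_{-\pi}^\pi\chi(u)(1-\e^{\ii u})\,\dd u=O\big(Bv^{-3/2}+\e^{-ck/B^2}\big).
\end{align*}
In the second line the Gaussian term contributes $(2\pi v)^{-1/2}(1-\e^{-1/(2v)})=O(v^{-3/2})$.

Assume that $m\geqslant CB^2\log(1+B)$ with $C$ large. Then $B/\sqrt v$ is small, and $\e^{-ck/B^2}\leqslant v^{-3/2}$ because $v\leqslant5B^3\cdot k/B^2$. Consequently
\[\frac{p(k-1)}{p(k)}=\e^\vartheta\,\frac{\PR_\vartheta(Q=k-1)}{\PR_\vartheta(Q=k)}\geqslant\exp\big(\vartheta-C_1B/v\big).\]
If $\vartheta\geqslant1/B$, the exponent is non-negative because $v\geqslant C_1B^2$. If $\vartheta<1/B$, then \eqref{BE} gives $k-m=\int_0^\vartheta\Lambda''(u)\,\dd u\leqslant C_2\vartheta v$, so the exponent is non-negative once $k\geqslant m+C_1C_2B$. The remaining values $k>5m$ are covered by Prop.\ \ref{quad}. We arrive at the following result.

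\begin{proposition}\label{lin}
There is an absolute constant $C$ such that, if $L\in\mathcal L(b)$ and $m\geqslant CB^2\log(1+B)$, then $p(k)\leqslant p(k-1)$ for every integer $k\geqslant m+CB$.
\end{proposition}

\subsection{Tail bounds}

When $m$ is small compared with $b^2$, the mass function may oscillate. We then use bounds that determine the tail up to a shift of order $B$. They are in the spirit of Talagrand \cite{Tal} and of Zubkov and Serov \cite{ZS}. Define, for $k\geqslant m$ and $r\geqslant0$,
\[I(k):=\sup_{\vartheta\geqslant0}\{\vartheta k-\Lambda(\vartheta)\},\qquad\Psi(k):=1-\Phi\big(\sqrt{2I(k)}\big),\qquad\Theta(r):=\e^{r^2/2}(1-\Phi(r)).\]
Recall that $\Theta(r)$ decreases from $\frac12$, while $r\Theta(r)$ increases. Put $\ell:=640B$.

Take a real $k\in(m,5m]$, with $\vartheta>0$, $v$ and $\delta$ as in Section \ref{sec:lin}. Let $r:=\sqrt{2I(k)}$, so that $\Psi(k)=\e^{-I(k)}\Theta(r)$. Since $r^2=2\int_0^\vartheta u\Lambda''(u)\,\dd u$, \eqref{BE} gives $|\log(\vartheta\sqrt v/r)|\leqslant20B\vartheta$. Therefore
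\begin{equation}\label{mills}
\e^{-\vartheta\ell}\,\Theta(r)\leqslant\Theta(\vartheta\sqrt v)\leqslant\e^{\vartheta\ell}\,\Theta(r).
\end{equation}
With $U:=Q-k$ we have $\PR(Q>k+x)=\e^{-I(k)}J(x)$, where
\[J(x):=\E_\vartheta\big[\e^{-\vartheta U};U>x\big]=\int_x^\infty\vartheta\e^{-\vartheta z}\,\PR_\vartheta(x<U\leqslant z)\,\dd z.\]
Likewise $\Theta(\vartheta\sqrt v)=\int_0^\infty\vartheta\e^{-\vartheta z}\,\PR(0<Z\leqslant z)\,\dd z$, with $Z$ centered normal of variance $v$. We distinguish two cases.
\begin{itemize}
\item[$\circ$] If $\delta\leqslant\frac18$, then $\PR(0<Z\leqslant\ell)\geqslant\frac13\min\{16\delta,1\}\geqslant2\delta$. By \eqref{BE}, $\PR_\vartheta(-\ell<U\leqslant z)\geqslant\PR(0<Z\leqslant z)$ for $z\geqslant0$, so $J(-\ell)\geqslant\Theta(\vartheta\sqrt v)$. As the normal density decreases on $(0,\infty)$, \eqref{BE} also gives
\begin{equation}\label{shift}
\PR_\vartheta(2\ell<U\leqslant z)\leqslant\PR(0<Z\leqslant z-\ell)\qquad(z\geqslant2\ell).
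\end{equation}
\item[$\circ$] If $\delta>\frac18$, then $\ell>2\sqrt v$, and $\PR_\vartheta(|U|\geqslant\ell)\leqslant\frac14$ by Chebyshev's inequality. So \eqref{shift} holds again, and $J(-\ell)\geqslant\frac34\e^{-\vartheta\ell}$.
\end{itemize}
In both cases \eqref{mills} yields $J(2\ell)\leqslant\e^{-\vartheta\ell}\Theta(\vartheta\sqrt v)\leqslant\Theta(r)$ and $J(-\ell)\geqslant\e^{-\vartheta\ell}\Theta(r)$. Moreover $I(k+\ell)\geqslant I(k)+\vartheta\ell$, so that $\Psi(k+\ell)\leqslant\e^{-\vartheta\ell}\Psi(k)$. This proves part (a) of the proposition below.

Further out we bound the mean excess, by a size-bias argument as in \cite{AB}. The event $L>x+b$ implies $L-V_i>x$, which is independent of $V_i$. Hence
\[(x+b)\,\PR(L>x+b)\leqslant\E[L;L>x+b]\leqslant m\,\PR(L>x).\]
Beyond $2m$ the tail of $L$ thus halves in each step $b$, so $\E(L-x)^+\leqslant2b\,\PR(L>x)$ for $x\geqslant2m$.

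Let $s\geqslant4m$ be a positive integer. Write $Q=\Pi(L)$ for an independent unit-rate Poisson process $\Pi$ with $s$-th point $\Gamma$. Then
\[\E(Q-s)^+=\E(L-\Gamma)^+=\E\big(L-\max\{\Gamma,2m\}\big)^++\E\big(\min\{L,2m\}-\Gamma\big)^+.\]
The first term is at most $2b\,\PR(Q\geqslant s)$. The second equals $\E(\Pi(\min\{L,2m\})-s)^+$. It is at most $\PR(Q\geqslant s)$, because $\PR(\Pi(x)\geqslant j+1)\leqslant\frac12\PR(\Pi(x)\geqslant j)$ for $j\geqslant2x$. We summarize.

\begin{proposition}\label{tail}
Let $L\in\mathcal L(b)$ and $\ell=640B$.
\begin{itemize}
\item[(a)] For $m<k\leqslant5m$, we have $\PR(Q>k+2\ell)\leqslant\Psi(k)$ and $\PR(Q>k-\ell)\geqslant\Psi(k+\ell)$.
\item[(b)] For positive integers $s\geqslant4m$, we have $\E(Q-s)^+\leqslant(2b+1)\,\PR(Q\geqslant s)$.
\end{itemize}
\end{proposition}

\section{Comparison of weighted sums}\label{sec:comp}

For a summable non-negative sequence $w$, put $Q(w):=\Pois(\sum_iw_iX_i)$. We write $w'\preceq w$ if, for every $j$, the sum of the $j$ largest entries of $w'$ is at most that of $w$.

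We use two standard facts about finite vectors \cite[5.A.9 and 2.B.1]{MOA}. First, if $w'\preceq w$, the entries of $w'$ can be increased until the two sums agree, while keeping $w'\preceq w$. Second, if the sums agree, then $w'$ is reached from $w$ by finitely many \emph{transfers}. A transfer replaces a vector by a convex combination of itself and the vector with two entries swapped.

\begin{proposition}\label{comp}
There is an absolute constant $C$ with the following property. Let the $X_i\geqslant0$ be i.i.d.\ with values in an interval of length $\beta$. Let $w'\preceq w$, $b\geqslant\beta\max_iw_i$, $B=1+b$ and $M=\E\,Q(w)$. Then, for integers $s$:
\begin{itemize}
\item[(i)] $\PR(Q(w')>s)\leqslant\PR(Q(w)>s)$ if $s\geqslant M+2(b+2)^2$;
\item[(ii)] the same holds if $s\geqslant M+CB$ and $M>CB^2\log(1+B)$;
\item[(iii)] $\PR(Q(w')>s+CB)\leqslant\PR(Q(w)>s)$ if $s\geqslant M$.
\end{itemize}
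\end{proposition}

\begin{proof}
Keeping only the $n$ largest entries of both sequences preserves $w'\preceq w$ and, for large $n$, the conditions on $s$ and $M$. By monotone convergence it suffices to treat finite vectors. Increasing entries of $w'$ makes $Q(w')$ stochastically larger, so we may assume that the sums agree.

For (i) and (ii) it is enough to treat one transfer, since transfers preserve $M$ and do not increase the largest weight. Say it involves the first two entries. Let $X\in[x_0,x_0+\beta]$ with $x_0\geqslant0$. Put $R:=\sum_{i\geqslant3}w_iX_i$ and
\[\varphi(y):=\PR(\Pois(y+R)>s),\qquad y\in K:=(w_1+w_2)\cdot[x_0,x_0+\beta].\]
For $y\in K$, the variable $y+R$ belongs to $\mathcal L(b)$, and its mean lies within $2b$ of $M$. Furthermore,
\[\varphi''(y)=\PR(\Pois(y+R)=s-1)-\PR(\Pois(y+R)=s).\]
In case (i) this is non-negative by Prop.\ \ref{quad}, because $2b+2(b+1)^2\leqslant2(b+2)^2$. In case (ii) it is non-negative by Prop.\ \ref{lin}, after enlarging $C$. Thus $\varphi$ is convex on $K$. The variables $Y=w_1X_1+w_2X_2$ and $\widetilde Y=w_2X_1+w_1X_2$ lie in $K$ and have the same distribution. Hence $\E\,\varphi(\tau Y+(1-\tau)\widetilde Y)\leqslant\E\,\varphi(Y)$ for $\tau\in[0,1]$, which is the claim.

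For (iii), the same transfer argument shows that $\E f(\sum w_i'X_i)\leqslant\E f(\sum w_iX_i)$ for all convex $f$ \cite{MP}. The functions $x\mapsto\E\,\e^{\vartheta\Pois(x)}$ and $x\mapsto\E(\Pois(x)-s)^+$ are convex. Therefore $\Psi_{w'}\leqslant\Psi_w$, in obvious notation, and $\E(Q(w')-s)^+\leqslant\E(Q(w)-s)^+$ for every $s$. If $s\geqslant4M$, Markov's inequality and Prop.\ \ref{tail}(b) give
\[\PR(Q(w')>s+2B)\leqslant\frac{\E(Q(w)-s-1)^+}{2b+1}\leqslant\PR(Q(w)>s).\]
If $M<2\ell$, we apply this with $s+\lceil8\ell\rceil$ in place of $s$. In the remaining case $s+2\ell\leqslant5M$, and Prop.\ \ref{tail}(a) gives
\[\PR(Q(w')>s+4\ell)\leqslant\Psi_{w'}(s+2\ell)\leqslant\Psi_w(s+2\ell)\leqslant\PR(Q(w)>s).\qedhere\]
\end{proof}

\begin{rem}\label{poisrem}
The proposition also holds if $X$ is a finite sum of independent non-negative terms, each with values in an interval of length $\beta$. One performs the transfers for one term at a time, absorbing the others into $R$. Passing to the limit from binomial distributions with a fixed mean, we see that it holds for Poisson distributed $X$, with $\beta=1$.\hfill$\diamondsuit$
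\end{rem}

\begin{rem}
The Poisson layer can be removed from (iii). Suppose $b>0$, multiply all weights by $a$, take $s=\lceil a(x+b)\rceil$, and let $a\to\infty$. This gives
\[\PR\Big(\sum_iw_i'X_i>x+(C+1)b\Big)\leqslant\PR\Big(\sum_iw_iX_i>x\Big)\qquad(x\geqslant M).\]
Up to a shift of the order of one summand, Proschan's inequality \cite{Pro} thus holds for every bounded distribution on $[0,\infty)$.\hfill$\diamondsuit$
\end{rem}

\section{Comparison of weighted sums: special case of gamma $X_i$'s}\label{sec:gamma}

Gamma distributed rates are used in \cite{JK,HKM}. For them a linear margin always suffices, as follows from the discrete version of an identity in \cite{BDHP}.

Let $X$ have shape $\kappa>0$ and, after rescaling the weights, rate $1$. For a finite vector $w$, the generating function of $Q(w)$ is $g(z)=\prod_i(1+w_i(1-z))^{-\kappa}$. Let $g^\star$ be the same product with the first two shapes raised by $1$. Let $p^\star$ be the corresponding mass function, which has mean $m^\star=M+w_1+w_2$. Then $(\partial_{w_1}-\partial_{w_2})g=\kappa(w_1-w_2)(1-z)^2g^\star$, and summing coefficients gives
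\begin{equation}\label{gam}
(\partial_{w_1}-\partial_{w_2})\,\PR(Q(w)>s)=\kappa(w_1-w_2)\big(p^\star(s-1)-p^\star(s)\big).
\end{equation}

Logarithmic differentiation of $g^\star$ shows that $s\,p^\star(s)=\sum_{j=1}^sr_j\,p^\star(s-j)$. Here $(r_j)$ is a positive combination of the sequences $(w_i/(1+w_i))^j$, so it is non-increasing, and $\sum_jr_j=m^\star$. A mass function satisfying such a recursion with non-increasing coefficients is unimodal \cite{SvH}. If $s\geqslant1$ and $p^\star(s)>p^\star(s-1)$, it follows that $p^\star(j)<p^\star(s)$ for all $j<s$, and the recursion forces $s<m^\star$. For $s\geqslant m^\star$, then, \eqref{gam} shows that a transfer cannot increase the tail. The reductions in the proof of Prop.\ \ref{comp} lead to the following result.

\begin{proposition}\label{gamma}
Let the $X_i$ be i.i.d.\ gamma variables with any shape and rate $\lambda$, and let $w'\preceq w$. Then $\PR(Q(w')>s)\leqslant\PR(Q(w)>s)$ for every integer $s\geqslant\E\,Q(w)+2\max_iw_i/\lambda$.
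\end{proposition}

\section{Comparison for the infinite-server system, and implications for staffing}\label{sec:queue}

\subsection{Main result}

We return to the queue \eqref{QF}, observed at a multiple of $\Delta$ or at $t=\infty$.

\begin{theorem}\label{main}
Let the $X_i\geqslant0$ be i.i.d.\ with values in an interval of length $\beta$, or Poisson distributed with $\beta:=1$. Let $G$ be more variable than $F$ in the sense of \eqref{order}. Put $b=\beta N^{1-\alpha}$, $B=1+b$ and $M=\E\,Q_F$. With $C$ an absolute constant, the following hold.
\begin{itemize}
\item[(i)] $\PR(Q_G>s)\leqslant\PR(Q_F>s)$ for every integer $s\geqslant M+2(b+2)^2$.
\item[(ii)] If $M>CB^2\log(1+B)$, the same holds for every integer $s\geqslant M+CB$.
\item[(iii)] $s_G(\varepsilon)\leqslant\max\{s_F(\varepsilon),M\}+CB$ for every $\varepsilon\in(0,1)$.
\item[(iv)] Let $\alpha>\frac12$, $\varepsilon_0<\frac12$ and $\mu>0$. There is an $N_0$, depending only on $\alpha,\beta,\varepsilon_0,\mu$, such that $s_G(\varepsilon)\leqslant s_F(\varepsilon)$ whenever $N\geqslant N_0$, $M\geqslant\mu N$ and $\varepsilon\leqslant\varepsilon_0$.
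\end{itemize}
\end{theorem}

\begin{proof}
The $\omega_i^F$ lie in $[0,1]$ and are non-increasing, and their first $j$ terms sum to $\Delta^{-1}\int_0^{j\Delta}\overline F(x)\,\dd x$. So \eqref{order} implies $N^{1-\alpha}\omega^G\preceq N^{1-\alpha}\omega^F$. Parts (i)--(iii) follow from Prop.\ \ref{comp} and Remark \ref{poisrem}; for (iii), take $s=\max\{s_F(\varepsilon),\lceil M\rceil\}$ and enlarge $C$.

In (iv) we have $B^2\log(1+B)=o(N)$, so (ii) applies for large $N$. The Berry--Esseen bound \eqref{BE} with $\vartheta=0$ carries over to infinite sums and Poisson rates by taking limits. As $\Var Q_F\geqslant M$, it gives
\[\PR(Q_F>M+CB)\geqslant\tfrac12-(C+40)B/\sqrt{\mu N}.\]
For large $N$ this exceeds $\varepsilon_0$. Then $s_F(\varepsilon)>M+CB$, and we apply (ii) with $s=s_F(\varepsilon)$.
\end{proof}

For gamma distributed $X$ with rate $\lambda$, Prop.\ \ref{gamma} gives (i) with the margin $2N^{1-\alpha}/\lambda$, for all $N$ and $\alpha$.

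\subsection{Sharpness}

Let $X$ be $0$ or $1$ with equal probabilities, so that $b=N^{1-\alpha}$. Let $n$ be a positive multiple of $3$, and let $t\geqslant(n+1)\Delta$. Under $F$ the service time is $n\Delta$. Under $G$ it is $(n-1)\Delta$ or $(n+1)\Delta$ with equal probabilities. Then $G$ is more variable than $F$, and $M=nb/2$.

\begin{proposition}\label{sharp}
There is an absolute $c_0>0$ such that, if $n\leqslant c_0b$, then for some $\varepsilon$
\[\PR(Q_F>s)<\varepsilon<\PR(Q_G>s)\qquad\text{for all }s\in\big[\tfrac43M+\tfrac18b,\ \tfrac43M+\tfrac38b\big].\]
In particular $s_G(\varepsilon)>\max\{s_F(\varepsilon),M\}+\frac14b-1$.
\end{proposition}

\begin{proof}
Put $A:=X_1+\dots+X_{n-1}$, $\pi_l:=\PR(A=l)$ and $j:=2n/3$, so that $jb=\frac43M$. The two Poisson parameters are $L_F=b(A+X_n)$ and $L_G=b(A+\frac12X_n+\frac12X_{n+1})$. Hence
\[\PR(L_F>jb)=\PR(A>j)+\tfrac12\pi_j,\qquad\PR(L_G>jb)=\PR(A>j)+\tfrac34\pi_j.\]
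Let $L$ be either parameter and $Q=\Pois(L)$. The values of $L$ have the form $(j+i/2)b\leqslant nb$ with $i$ an integer. We have $\pi_l\leqslant\pi_j$ for $l\geqslant j$, and $\pi_{l-1}\leqslant2\pi_l$ for $l\leqslant j$. Such a value therefore has probability at most $2^{|i|+1}\pi_j$. Its distance from $s$ is at least $d=\max\{|i|,1\}\,b/8\leqslant nb$. The standard bound $\PR(|\Pois(x)-x|\geqslant d)\leqslant2\exp(-d^2/(2x+2d))$ gives
\[|\PR(Q>s)-\PR(L>jb)|\leqslant\pi_j\sum_{i\in\mathbb Z}2^{|i|+2}\exp\Big(-\frac{\max\{i^2,1\}\,b}{256\,n}\Big).\]
For small $c_0$ this is less than $\pi_j/8$, and we take $\varepsilon=\PR(A>j)+\frac58\pi_j$.
\end{proof}

Choosing $n$ close to $c_0b$ makes $M/3$ of order $b^2$. So the order $b^2$ in Thm.\ \ref{main}(i) and the order $b$ in (iii) cannot be lowered, and the load condition in (ii) is optimal up to its logarithm.

For $\alpha\leqslant\frac12$ we can take $n=3\lfloor c_0N^\alpha/3\rfloor$. Then $M/N\to c_0/2$ and $\varepsilon\to0$, so (iv) fails. The pair $F,G$ in this example depends on $N$; what breaks down at $\alpha=\frac12$ is the ordering for all pairs simultaneously.

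\subsection{Examples}

\subsubsection{The experiments of \cite{HKM}}
There $N=100$ and $\alpha=1$. Consider the rows of both tables with mean service time $0.5$ or $1$. The levels reported for deterministic and exponential service correspond to $s\geqslant M+39$. For Poisson rates, Thm.\ \ref{main}(i) requires only $s\geqslant M+18$. For the two-point rates we have $b=4$ and $s\geqslant129$, and $\sigma^2\leqslant3M/2$ in every transfer. Using \eqref{key} directly in the proof of Prop.\ \ref{comp} then shows that $s\geqslant M+26$ suffices. In all these rows, the ranking of the three tail probabilities is therefore exact.

\subsubsection{Networks and repeated visits}
Suppose that each customer, independently, occupies a server during a random set of times after its arrival, with total length $S\sim G$. This covers any station of an infinite-server network, including random delays upstream and repeated visits. The occupancy again has the form \eqref{QF}. Its weight $\omega_i$ is the expected fraction of $[(i-1)\Delta,i\Delta)$ covered by the set. Any $j$ of these weights sum to at most $\Delta^{-1}\E\min\{S,j\Delta\}$. Thus Thm.\ \ref{main} remains true with this occupancy in place of $Q_G$.

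\subsubsection{Autoregressive rates}
Markov dependence between the rates is raised as a topic in \cite{HKM}. Let $t=\infty$ and $X_i=\sum_{l\geqslant0}a_l\xi_{i+l}$, where $a_l=(1-\varrho)\varrho^l$ with $0\leqslant\varrho<1$, and the $\xi_i\geqslant0$ are i.i.d.\ with values in an interval of length $\beta$. Let $F$ be deterministic with value $n\Delta$, for an integer $n$, and let $G$ have the same mean. The weights of the $\xi_i$ are $N^{1-\alpha}$ times the convolutions $a*\omega^F$ and $a*\omega^G$.

Convolution with a log-concave sequence preserves unimodality \cite{KG}. Hence the $j$ largest entries of $a*\omega^G$ can be taken to occupy an interval $K$. Their sum is $\sum_i\omega_i^Gu_i$, where $u_i:=\sum_{l\in K,\,l\geqslant i}a_{l-i}$ is also unimodal. Since $0\leqslant\omega_i^G\leqslant1$ and $\sum_i\omega_i^G=n$, this is at most the sum of some $n$ consecutive $u_i$. The latter is a sum of $j$ entries of $a*\omega^F$, extended by zeros. So $a*\omega^G\preceq a*\omega^F$, and all four conclusions of Thm.\ \ref{main} hold for this pair.

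\section{Conclusion}

For bounded, independently resampled rates, more variable service times lower the overflow probability of the infinite-server queue at every level above an explicit margin. The margin is negligible relative to a load of order $N$ precisely when $\alpha>\frac12$. For slower resampling the ordering can fail, but above the mean only by $O(N^{1-\alpha})$ servers.

Our results concern the infinite-server queue at a single resampling epoch. They do not compare delay probabilities in a system with finitely many servers, or the probability of an overflow during a whole period. We have not optimized the constants. Beyond the Poisson and gamma families, we also leave open which unbounded rate distributions admit a margin that is uniform in $F$ and $G$.

\end{document}
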